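\documentclass[11pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem}
\usepackage[colorlinks=true,citecolor=blue]{hyperref}
\setlist{noitemsep,topsep=2pt}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\1}{\mathbb{I}}
\newcommand{\eps}{\varepsilon}
\newcommand{\KL}{\mathrm{KL}}
\DeclareMathOperator*{\argmax}{arg\,max}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}

\begin{document}

\title{Minimax Rates for Bidding in Contextual First Price Auctions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study repeated first price auctions in the model of Badanidiyuru, Feng and Guruganesh. A learner sees a context $x_t$ in the unit ball of $\R^d$ and faces a highest competing bid $m_t=\alpha_0\cdot x_t+z_t$, where $\|\alpha_0\|_1$ is bounded and $z_t$ has a log-concave density. When $m_t$ is revealed after each auction and the noise distribution is unknown, they obtained regret $\widetilde O(\sqrt{dT})$ and asked whether the dependence on $d$ can be improved. We show that the minimax regret is $\Theta(T^{1/3})$ in every dimension, with no logarithmic factor. The upper bound holds for any sequence of contexts and needs no eigenvalue condition. For i.i.d.\ contexts we obtain regret $O(T^{1/3}\log^3T)$ even if $m_t$ is revealed only after a loss. We also settle their two settings with win/lose feedback: the minimax regret is $\Theta(d\log(1+T^{1/3}/d))$ if the noise distribution is known, and $\Theta(\sqrt T)$ if it is known up to scale.
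\end{abstract}

\section{Introduction}

Display advertising is now sold mostly through first price auctions. The winner of such an auction pays her own bid, so she has to decide how far below her value to go. The answer depends on the competition, and the competition changes from one impression to the next. An advertiser who bids many times can learn this dependence from the features of the impressions and the outcomes of earlier auctions.

Badanidiyuru, Feng and Guruganesh~\cite{BFG} proposed a model of this task in which the highest competing bid is a linear function of a public context plus log-concave noise. They considered three combinations of feedback and prior knowledge, and gave for each an algorithm whose regret grows like $\sqrt T$. We determine the minimax regret in all three, up to factors independent of $d$ and $T$. In two of them it is at most of order $T^{1/3}$, however large the dimension is.

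\paragraph{Main Contributions.}
Our main result (Theorem~\ref{thm:full}) concerns \emph{full information feedback} with an unknown noise distribution. We reduce the regret from $\widetilde O(\sqrt{dT})$ to $O(T^{1/3})$. This answers the question in~\cite{BFG} about the dependence on $d$, and it also lowers the exponent of $T$. The contexts may be any fixed sequence. If an adaptive adversary chooses them, the bound grows by a factor $\log^{2/3}T$. Adversarial contexts were a second problem left open in~\cite{BFG}. For i.i.d.\ contexts, the exponent $1/3$ is attainable under the weaker \emph{one-sided feedback}, where the learner sees the competing bid only when she loses (Theorem~\ref{thm:onesided}).

For \emph{binary feedback} we prove regret $O(d\log(1+T^{1/3}/d))$ when the noise distribution is known (Theorem~\ref{thm:known}), and $O(\sqrt T)$ when its scale is unknown (Theorem~\ref{thm:scale}). Both bounds hold against an adaptive adversary. Theorem~\ref{thm:lower} gives the lower bounds, for all policies. Table~\ref{tab} summarizes the results.

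\begin{table}[h]
\centering\small
\begin{tabular}{lllll}
\toprule
Feedback & Noise & Bound in~\cite{BFG} & Our upper bound & Our lower bound\\
\midrule
binary & known & $\widetilde O(\sqrt{T\log d})$ & $O(\Psi)$ & $\Omega(\Psi)$\\
binary & unknown scale & $\widetilde O(\sqrt{T\log d})\,^\dagger$ & $O(\sqrt T)$ & $\Omega(\sqrt T)$\\
full & unknown & $\widetilde O(\sqrt{dT})\,^\dagger$ & $O(T^{1/3})$ & $\Omega(T^{1/3})$\\
one-sided & unknown & -- & $O(T^{1/3}\log^3T)$ & $\Omega(T^{1/3})$\\
\bottomrule
\end{tabular}
\caption{Here $\Psi=d\log(1+T^{1/3}/d)\le T^{1/3}$. A dagger marks an eigenvalue assumption on the contexts. The bounds of~\cite{BFG} and our last row assume i.i.d.\ contexts.}\label{tab}
\end{table}

Two facts drive the upper bounds. First, the model bounds $\alpha_0$ in $\ell_1$ and the contexts in $\ell_2$. For this pair of norms, exponential weights with a Laplace prior has cumulative squared error $O(T^{1/3})$ in any dimension. Second, errors in locating the competing bids enter the regret only through their squares. This remains true when they contaminate the sample from which the noise distribution is estimated.

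\paragraph{Related Work.}
The closest paper is~\cite{BFG}, from which we take the model and the description of the optimal bid. That paper also states an $\Omega(\sqrt T)$ lower bound for known Gaussian noise. Its construction uses contexts in $\{-1,1\}^d$, which have Euclidean norm $\sqrt d$. It therefore lies outside the model in which their upper bounds and ours are stated. We treat such contexts in a remark in Section~\ref{sec:fullmain}.

Later work on linear competing bids has enlarged the model. Wen, Han and Zhou~\cite{WHZ} and Hu et al.~\cite{Hu} also learn the bidder's value. Fu et al.~\cite{Fu} allow a budget and one-sided feedback, for contexts that are scalar or lie on a curve. These papers do not assume log-concavity, and their guarantees are of order $\sqrt T$ or larger. Without curvature of the utility, $\sqrt T$ cannot be improved~\cite{HZW}. We use the empirical distribution of one-step-ahead residuals, as in~\cite{Hu}. Under censoring we regress on a high quantile, as in~\cite{Powell,Fu}, and we follow~\cite{HZW} in bidding at the low end of the plausible range so that later rounds can reuse the data.

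Without contexts, the exponent $1/3$ has appeared before. Achddou, Capp\'e and Garivier~\cite{ACG} proved regret $O(T^{1/3+\epsilon})$ for a single unknown mean value and a regular distribution of competing bids, using local concentration of the empirical distribution function. The same cube-root phenomenon~\cite{KP} governs the sample complexity of monopoly pricing~\cite{HMR}. Our sampling-error bound is a martingale version of these arguments. Our contribution here is to show that arbitrary contexts, in any dimension, cost only a constant factor.

In contextual pricing with known log-concave noise~\cite{JN}, Xu and Wang~\cite{XW} obtained regret $O(d\log T)$ for adversarial contexts. For $d\ge\sqrt T$, neither this bound nor that of~\cite{BFG} is below $\sqrt T$, whereas $\Psi\le T^{1/3}$. They also proved an $\Omega(\sqrt T)$ bound for unknown scale. Our lower bound for that case adapts the uninformative-price argument of~\cite{BR,XW}.

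The tools of our forecaster are standard: exponential weights for the square loss~\cite{KW99}, comparison with a shifted prior~\cite{KN,DT}, and the Laplace prior~\cite{DGP}. Online regression on $\ell_1$ balls is usually studied for $\ell_\infty$-bounded inputs~\cite{GY,Shamir}. In batch regression, faster rates are known to follow from the small entropy of convex hulls~\cite{BP,vdGL}. A general reduction from contextual decisions to online regression is given in~\cite{FR}.

\section{Preliminaries}\label{sec:prelim}

\subsection{Repeated Contextual First Price Auctions}

There are $T\ge3$ rounds. In round $t$ the learner sees a context $x_t\in\R^d$ with $\|x_t\|_2\le1$ and a value $v_t\in[0,1]$. She then bids $b_t\in[0,1]$. The highest competing bid is
\[
m_t=\mu_t+z_t,\qquad \mu_t=\alpha_0\cdot x_t,\qquad \|\alpha_0\|_1\le W,
\]
where $W>0$ is known and $\alpha_0$ is not. Let $\mathcal H_t$ be the $\sigma$-field generated by the earlier rounds, $x_t$, $v_t$ and the learner's randomization up to her bid $b_t$. Write $\E_t=\E[\cdot\mid\mathcal H_t]$. The noise $z_t$ is independent of $\mathcal H_t$, with distribution function $F$ and density $f$. A bid $b$ has expected utility $u_t(b)=(v_t-b)F(b-\mu_t)$.

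We call the sequence $(x_t,v_t)$ \emph{adaptive} if each term may depend on the past, and \emph{oblivious} if the whole sequence is chosen before play. The setting of~\cite{BFG}, with i.i.d.\ $x_t$ and $v_t=\beta_0(x_t)$ for a known function $\beta_0$, is a special case of the latter.

\paragraph{Feedback Models.}
After the auction the learner observes $\delta_t=\1\{m_t\le b_t\}$ under \emph{binary} feedback, $\max\{m_t,b_t\}$ under \emph{one-sided} feedback, and $m_t$ under \emph{full information} feedback.

\paragraph{Regret.}
Let $b_t^*$ maximize $u_t$ on $[0,1]$, and put $\Delta_t(b)=u_t(b_t^*)-u_t(b)\in[0,1]$. The regret is $R(T)=\E\sum_{t=1}^T\Delta_t(b_t)$.

\subsection{Technical Assumptions}

The following assumption is in force throughout.

\begin{assumption}\label{as}
The density $f$ is log-concave, and $f\ge B_1>0$ on $I=[-W,1+W]$.
\end{assumption}

Both conditions are assumed in~\cite{BFG}. We do not need their further conditions on the mean, on the differentiability of $f$, or on the size of $f$ and $f'$. Our algorithms take $T$, $W$ and $B_1$ as inputs, and any valid lower bound may serve as $B_1$. The letters $C,c$ denote positive constants that depend only on $W$ and $B_1$ and may change between occurrences. We write $\Pi_K$ for projection onto an interval $K$, and
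\[
B=4/B_1,\qquad \Psi=d\log(1+T^{1/3}/d)\le T^{1/3}.
\]
We take $f$ upper semicontinuous, so its restriction to $I$ is continuous. The functions $F$ and $1-F$ are log-concave~\cite{BB}, and $f\le B$ everywhere (Lemma~\ref{lem:facts}).

\subsection{Optimal Clairvoyant Bidding Policy}\label{sec:opt}

Fix $v\in[0,1]$ and $\mu\in[-W,W]$, and drop the index $t$. The function $H=F/f$ is nondecreasing on $I$, and on $[0,1]$ we have
\begin{equation}\label{eq:deriv}
u'(b)=f(b-\mu)\,\big(v-b-H(b-\mu)\big).
\end{equation}
The second factor decreases at rate at least one. Hence $u$ is unimodal and has a unique maximizer $b^*=\pi^*_F(v,\mu)\in[0,v]$. It is the zero of that factor if there is one in $[0,1]$, and is $0$ otherwise. By uniqueness, $\pi_F^*$ is continuous in $\mu$. Integrating~\eqref{eq:deriv} gives
\begin{equation}\label{eq:growth}
\Delta(b)\ge \tfrac{B_1}{2}(b-b^*)^2\qquad\text{for all }b\in[0,1].
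\end{equation}
The next lemma says that a shift of the competing bid by $a$ preserves half of every utility gap, up to an error of order $a^2$. It is proved in Appendix~\ref{app:tech}.

\begin{lemma}\label{lem:stab}
Let $u^a(b)=(v-b)F(b-\mu+a)$. For all $a\in\R$ and $b\in[0,v]$,
\[
u^a(b^*)-u^a(b)\ge\tfrac12\Delta(b)-Ca^2 .
\]
\end{lemma}

\subsection{A Dimension-Free Forecaster}\label{sec:fore}

All our algorithms share one subroutine. It predicts $\nu_t=\theta_0\cdot\phi_t$ from a feature $\phi_t\in\R^D$, where $D\in\{d,d+1\}$ and $\theta_0$ is unknown. After predicting, it receives a signal $g_t\in[-1,1]$. Its parameters are numbers $A,\kappa>0$ and a closed interval $K\subseteq[-A,A]$. Put
\[
Y=A+1/\kappa,\qquad \eta=1/(8Y^2),\qquad \lambda=\min\{d,T^{1/3}\}.
\]
From the labels $y_1,\dots,y_{t-1}$ stored so far, it forms a probability density $w_t$ and a continuous prediction map $P_t$:
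\[
w_t(\theta)\propto\exp\Big(-\lambda\|\theta\|_1-\eta\sum_{s<t}(y_s-\theta\cdot\phi_s)^2\Big),\qquad
P_t(\phi)=\Pi_K\Big(\int\Pi_{[-Y,Y]}(\theta\cdot\phi)\,w_t(\theta)\,d\theta\Big).
\]
It predicts $\hat\nu_t=P_t(\phi_t)$, receives $g_t$, and stores the label $y_t=\hat\nu_t-g_t/\kappa\in[-Y,Y]$. We denote its error by $e_t=\hat\nu_t-\nu_t$.

\begin{lemma}\label{lem:fore}
Suppose that $\|\theta_0\|_1\le A$, and that for every $t$ the feature $\phi_t$ is $\mathcal H_t$-measurable, $\|\phi_t\|_2^2\le2$, $\nu_t\in K$, and $\E_tg_t=\kappa_te_t$ for some $\kappa_t\ge\kappa$. Then $\E\sum_te_t^2\le C'\Psi$. Moreover, $\sum_te_t^2\le C'(\Psi+\log(1/\delta))$ with probability at least $1-\delta$. The constant $C'$ depends only on $A$ and $\kappa$.
\end{lemma}

\begin{proof}[Proof Sketch]
Translating the Laplace prior to $\theta_0$ costs at most $\lambda\|\theta_0\|_1$ in relative entropy. A draw from the translated prior predicts $\nu_t$ with variance $2\|\phi_t\|_2^2/\lambda^2$. Neither quantity involves $d$, and $\lambda=T^{1/3}$ balances $\lambda$ against $T/\lambda^2$. Appendix~\ref{app:tech} contains the complete argument.
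\end{proof}

\section{Binary Feedback Model}\label{sec:binary}

\subsection{Known Noise Distribution}

\paragraph{Algorithm.}
Run the forecaster with $\phi_t=x_t$, $A=W$, $K=[-W,W]$ and $\kappa=B_1$. In round $t$, bid $b_t=\pi_F^*(v_t,\hat\nu_t)$ and return the signal $g_t=\delta_t-F(b_t-\hat\nu_t)$.

\paragraph{Regret Analysis.}
The bound follows directly from the two lemmas above.

\begin{theorem}\label{thm:known}
With binary feedback and known $F$, the algorithm has $R(T)\le Cd\log(1+T^{1/3}/d)$ for every adaptive sequence. Moreover, $\sum_t\Delta_t(b_t)\le C(\Psi+\log(1/\delta))$ with probability at least $1-\delta$.
\end{theorem}

\begin{proof}
Take $\theta_0=\alpha_0$, so that $\nu_t=\mu_t$. We have $\E_tg_t=F(b_t-\mu_t)-F(b_t-\hat\nu_t)$, and both arguments lie in $I$. So Lemma~\ref{lem:fore} applies. The bid $b_t\in[0,v_t]$ maximizes $u_t^a$ for $a=-e_t$. Lemma~\ref{lem:stab} then gives $\Delta_t(b_t)\le Ce_t^2$.
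\end{proof}

\subsection{Extension to Noise of Unknown Scale}

Now let $F(z)=F_0(\rho_0z)$, where $F_0$ is known and $\rho_0>0$ is not. Rescale $F_0$ so that its density satisfies $f_0(0)=1$. Let $\mathcal R$ be the set of $\rho>0$ for which $F_0(\rho\,\cdot)$ satisfies Assumption~\ref{as}, and write $\pi_\rho^*$ for the corresponding clairvoyant policy. Evaluating the density at $0$ shows that $\mathcal R\subseteq[B_1,B]$. For each $z$, the map $\rho\mapsto\rho f_0(\rho z)$ is log-concave and upper semicontinuous. Hence $\mathcal R$ is a closed interval. Let $\bar\rho=\max\mathcal R$.

\paragraph{Algorithm.}
The forecaster predicts $\rho_0(b-\mu_t)$ from the feature $(x_t,b)$. Its parameters are $A=B(1+W)$, $K=\bar\rho I$ and $\kappa=B_1/B$. A separate estimate $\hat\rho_t$ starts anywhere in $\mathcal R$. Put $\omega_t=1/(2\sqrt t)$, $c_0=B_1/(128B)$ and $\zeta_t=1/(c_0(t+1)\omega_t)$. Round $t$ proceeds as follows.
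\begin{enumerate}
\item Let $\hat\mu_t(b)=\Pi_{[-W,W]}(b-P_t(x_t,b)/\hat\rho_t)$. Let $\bar b_t$ be the least fixed point of the continuous map $b\mapsto\pi^*_{\hat\rho_t}(v_t,\hat\mu_t(b))$ from $[0,1]$ to itself. Put $\hat\ell_t=P_t(x_t,\bar b_t)$.
\item With probability $1-\omega_t$, bid $\bar b_t$. Give the forecaster $\phi_t=(x_t,\bar b_t)$ and $g_t=F_0(\hat\ell_t)-\delta_t$, and keep $\hat\rho_{t+1}=\hat\rho_t$.
\item Otherwise, bid a point $b_t\in\{\frac14,\frac34\}$ for which $s_t=b_t-\bar b_t$ satisfies $|s_t|\ge\frac14$. Give the forecaster $\phi_t=0$ and $g_t=0$, and set
\[
\hat\rho_{t+1}=\Pi_{\mathcal R}(\hat\rho_t-\zeta_tG_t),\qquad G_t=s_t\big(F_0(\hat\ell_t+\hat\rho_ts_t)-\delta_t\big).
\]
\end{enumerate}

\paragraph{Regret Analysis.}
The following theorem is proved in Appendix~\ref{app:binary}.

\begin{theorem}\label{thm:scale}
With binary feedback and $F$ known up to scale, the algorithm has $R(T)\le C\sqrt T$ for every adaptive sequence.
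\end{theorem}

\begin{proof}[Proof Sketch]
The forecaster learns the winning probability at $\bar b_t$ whatever the quality of $\hat\rho_t$. Exploration therefore has to supply only one slope. The roughly $\sqrt t$ exploratory rounds before time $t$ yield a squared error of order $t^{-1/2}$ for that slope, on average over $t$.
\end{proof}

\noindent\textbf{Remark.} The corresponding result of~\cite{BFG} needs a nondegenerate covariance matrix and compares with bids bounded away from zero. Theorem~\ref{thm:scale} has neither restriction.

\section{Full Information Feedback Model}\label{sec:full}

From now on the learner knows nothing about $F$ beyond Assumption~\ref{as}.

\subsection{Unknown Noise Distribution}\label{sec:fullmain}

\paragraph{Forecasting a quantile.}
Fix $\beta\in(0,\frac12]$ and define $q$ by $F(q)=1-\beta$. The conditional quantile $\nu_t=\mu_t+q$ of $m_t$ is linear in $\phi_t=(x_t,1)$, with $\theta_0=(\alpha_0,q)$. We forecast it using
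\begin{equation}\label{eq:quant}
A=W+\frac1{B_1\beta},\qquad\kappa=\frac\beta{4A},\qquad g_t=\1\{m_t\le\hat\nu_t\}-(1-\beta).
\end{equation}
By Lemma~\ref{lem:facts}(c), $\|\theta_0\|_1\le A$. Also $\E_tg_t=F(q+e_t)-F(q)$. Since $|e_t|\le2A$ and $B_1\ge1/A$, the same lemma gives $|\E_tg_t|\ge\kappa|e_t|$. So Lemma~\ref{lem:fore} applies whenever $K$ contains every $\nu_t$.

\paragraph{Algorithm.}
Use~\eqref{eq:quant} with $\beta=\frac12$ and $K=[-A,A]$. Bid $b_1=0$. For $t\ge2$, let $S_t=\{\lceil t/2\rceil,\dots,t-1\}$ and $n_t=|S_t|=\lfloor t/2\rfloor$, and bid
\begin{equation}\label{eq:erm}
b_t\in\argmax_{b\in[0,v_t]}\hat u_t(b),\qquad
\hat u_t(b)=\frac{v_t-b}{n_t}\sum_{s\in S_t}\1\{m_s-\hat\nu_s+\hat\nu_t\le b\}.
\end{equation}
Each residual $m_s-\hat\nu_s$ uses the forecast made in round $s$ and is never refitted.

\paragraph{Regret Analysis.}
We now state our main theorem. Its proof is in Appendix~\ref{app:full}.

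\begin{theorem}\label{thm:full}
With full information feedback and unknown $F$, the algorithm satisfies
\[
R(T)\le CT^{1/3}
\]
for every $d$ and every oblivious sequence. For every adaptive sequence and $\delta\in(0,1)$, it satisfies $\sum_t\Delta_t(b_t)\le CT^{1/3}\log^{2/3}(T/\delta)$ with probability at least $1-\delta$.
\end{theorem}

\begin{proof}[Proof Sketch]
The function $\hat u_t$ is an average of the shifted utilities $u_t^{e_s-e_t}$ plus a martingale term. By Lemma~\ref{lem:stab}, the shifts cost $O(e_t^2+n_t^{-1}\sum_{s\in S_t}e_s^2)$, and these costs sum to $O(\Psi)$. Over a distance $r$ the martingale term changes by about $\sqrt{r/n_t}$, while the utility falls by at least $cr^2$. It therefore costs $O(n_t^{-2/3})$.
\end{proof}

\noindent\textbf{Remark.} The norms of the contexts matter only through the bound $|\mu_t|\le W$ and the square-loss inequality~\eqref{eq:sq} in Appendix~\ref{app:tech}. Suppose that we only know $\|x_t\|_\infty\le1$. The exponentiated gradient algorithm on the $\ell_1$ ball satisfies~\eqref{eq:sq} with $\sqrt{T\log(2d)}$ in place of $\Psi$~\cite{KW97,GY}. Substituting its linear prediction for the integral in $P_t$ gives $R(T)\le C\sqrt{T\log(2d)}$ in Theorems~\ref{thm:known}, \ref{thm:scale} and~\ref{thm:full}. So $\sqrt d$ improves to $\sqrt{\log(2d)}$ even on this larger set of contexts.

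\subsection{Extension to One-Sided Feedback}

Let $\bar b=1-B_1/(2B)\ge\frac12$. Every optimal bid is at most $\bar b$, because $b^*\ge\frac12$ implies $v-b^*=H(b^*-\mu)\ge B_1/(2B)$. Take $\beta=B_1(1-\bar b)$. Then $1-F(W+\bar b)\ge\beta$, so $q\ge W+\bar b$ and $\nu_t\ge\bar b$. Thus bids in $[0,\bar b]$ never censor this quantile.

\paragraph{Algorithm.}
Use~\eqref{eq:quant} with this $\beta$ and $K=[\bar b,A]$. Put $\Lambda=T^{1/3}\log T$, and let $\mathcal G$ be the set of multiples of $1/T$ in $[-A,0]$. For $\tau\in\mathcal G$, let $S_t(\tau)=\{s<t:b_s-\hat\nu_s\le\tau\}$. With $n=|S_t(\tau)|$ and $h=\sqrt{\Lambda/n}$, define
\[
\hat F=\frac1n\sum_{s\in S_t(\tau)}\1\{m_s-\hat\nu_s\le\tau\},\qquad
\hat f=\frac1{nh}\sum_{s\in S_t(\tau)}\1\{\tau<m_s-\hat\nu_s\le\tau+h\}.
\]
Set $\overline H_t(\tau)=\hat F/\max\{B_1,\hat f\}+C_0h$, where $C_0=C_0(W,B_1)$ is the constant in~\eqref{eq:conf} below. If $n=0$, set $\overline H_t(\tau)=+\infty$. The bid is
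\[
b_t=\Pi_{[0,\bar b]}(\tilde b_t),\qquad \tilde b_t=\max_{\tau\in\mathcal G}\ \min\{\hat\nu_t+\tau,\ v_t-\overline H_t(\tau)\}.
\]
Every indicator here, including the one in $g_s$, compares $m_s$ with numbers that are at least $b_s$. Hence it can be computed from $\max\{m_s,b_s\}$.

\paragraph{Regret Analysis.}
The proof of the next theorem is in Appendix~\ref{app:onesided}.

\begin{theorem}\label{thm:onesided}
With one-sided feedback, unknown $F$ and i.i.d.\ pairs $(x_t,v_t)$, the algorithm has $R(T)\le CT^{1/3}\log^3T$.
\end{theorem}

\section{Lower Bounds}\label{sec:lower}

The bounds on $R(T)$ in Theorems~\ref{thm:known}, \ref{thm:scale} and~\ref{thm:full} are optimal once $B_1$ is small enough, in terms of $W$, to admit the instances below. These instances have i.i.d.\ contexts and values that are functions of the context. Their noise densities are smooth and symmetric, with $f$ and $|f'|$ bounded by absolute constants. So they also satisfy the noise assumptions of~\cite{BFG}.

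\begin{theorem}\label{thm:lower}
For every $W>0$ there are $B_1,c,T_0>0$ with the following property. For all $d\ge1$ and $T\ge T_0$, every policy has, on some instance satisfying Assumption~\ref{as},
\begin{enumerate}[label=(\roman*)]
\item $R(T)\ge c\,d\log(1+T^{1/3}/d)$, under full information feedback and known Gaussian noise;
\item $R(T)\ge c\sqrt T$, under binary feedback and Gaussian noise of unknown scale;
\item $R(T)\ge cT^{1/3}$, under full information feedback and unknown noise.
\end{enumerate}
Parts (ii) and (iii) hold even if $\alpha_0$ is known.
\end{theorem}

The proof is in Appendix~\ref{app:lower}. Parts (i) and (iii) also apply to the weaker kinds of feedback.

\section{Future Work}

The densities $w_t$ are log-concave, so standard samplers apply to them, but we have analyzed only the exact integrals. A cheap deterministic update with the same guarantee would be useful. We do not know whether the logarithms in Theorem~\ref{thm:onesided} and in the adaptive part of Theorem~\ref{thm:full} are needed, or whether Theorem~\ref{thm:onesided} extends to arbitrary contexts. We have also not treated binary feedback with a completely unknown log-concave density.

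\appendix

\section{Technical Lemmas}\label{app:tech}

We use four standard inequalities. In the first two, $X_s$ are martingale differences with $|X_s|\le1$, and their conditional variances sum to at most a constant $V$.
\begin{itemize}
\item \emph{Rosenthal}~\cite[Theorem 2.12]{HH}: $\E(\sum_sX_s)^4\le C(V^2+V)$, with $C$ absolute.
\item \emph{Freedman}~\cite{Freedman}: $|\sum_sX_s|\le\sqrt{2VL}+L$ with probability at least $1-2e^{-L}$.
\item \emph{Van Trees}~\cite{GL}: let $a$ have a smooth prior on a compact interval, vanishing at the endpoints, with Fisher information $J$. Let $\psi$ be $C^1$. Any estimator $\hat\psi$ based on $N$ samples from $\mathcal N(a,\sigma^2)$ satisfies $\E(\hat\psi-\psi(a))^2\ge(\E\psi'(a))^2/(N/\sigma^2+J)$.
\item \emph{Bretagnolle--Huber}~\cite[Lemma 2.6]{Tsy}: $\PP_1(E)+\PP_2(E^c)\ge\frac12\exp(-\KL(\PP_1\|\PP_2))$ for every event $E$.
\end{itemize}

\begin{lemma}\label{lem:facts}
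Let $p=\min\{F,1-F\}$.
\begin{enumerate}[label=(\alph*)]
\item $B_1p\le f\le B$ on $\R$.
\item On $\{p>0\}$, $f$ is locally Lipschitz and $|f'|\le B^2/p$ almost everywhere. If $p(y)>0$, then $|F(y+a)-F(y)-af(y)|\le B^2a^2/p(y)$ for all $a\in\R$.
\item If $F(q)=1-\beta$ with $\beta\in(0,\frac12]$, then $|q|\le1/(B_1\beta)$, and $|F(q+a)-F(q)|\ge\frac\beta2\min\{1,B_1|a|\}$ for all $a\in\R$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) For any $y$, log-concavity gives $f\ge\sqrt{B_1f(y)}$ on $[y/2,(y+1)/2]$. Since $f$ integrates to one, $f(y)\le4/B_1$. On $\{p>0\}$, the ratio $f/F$ is nonincreasing and $f/(1-F)$ is nondecreasing. Both are at least $B_1$ at $0$. So $f\ge B_1F$ to the left of $0$, and $f\ge B_1(1-F)$ to the right.

(b) The function $\log f$ is finite and concave on the open interval $\{p>0\}$, so it is locally Lipschitz. Differentiating the two monotone ratios gives $-f^2/(1-F)\le f'\le f^2/F$.

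The remainder $|F(y+a)-F(y)-af(y)|$ is at most $B|a|$, which suffices if $B|a|\ge p(y)$. Otherwise use the tangent bounds
\[
F(y+a)\le F(y)e^{af(y)/F(y)},\qquad 1-F(y+a)\le(1-F(y))e^{-af(y)/(1-F(y))},
\]
together with $e^x\le1+x+x^2$ for $|x|\le1$.

(c) The two bounds at the end of the proof of (a) give $f\ge B_1\beta$ between $0$ and $q$. Hence $|q|B_1\beta\le1$. Wherever $|F-F(q)|\le\beta/2$ we have $p\ge\beta/2$, and so $f\ge B_1\beta/2$. This gives the second claim.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:stab}]
Put $\Xi=u^a-u$ and $k=v-b$. By the AM--GM inequality, it suffices to show that
\begin{equation}\label{eq:osc}
|\Xi(b)-\Xi(b^*)|\le C|a|\sqrt{\Delta(b)}+Ca^2 .
\end{equation}

\emph{Case 1: $\Delta(b)\ge B_1k^2/8$.} By this inequality and~\eqref{eq:growth}, both $v-b$ and $v-b^*$ are at most $C\sqrt{\Delta(b)}$. Since $|\Xi(s)|\le B|a|(v-s)$ for $s\le v$, we obtain~\eqref{eq:osc}.

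\emph{Case 2: $\Delta(b)<B_1k^2/8$.} Now~\eqref{eq:growth} gives $|b-b^*|<k/2$. Also $u(b^*)\ge u(b+k/2)\ge B_1k^2/4$, and hence $u(b)\ge B_1k^2/8$. Let $s$ lie between $b$ and $b^*$. Then $k/2\le v-s\le3k/2$, and $u(s)\ge u(b)$ by unimodality. It follows that
\[
F(s-\mu)=\frac{u(s)}{v-s}\ge\frac{B_1k}{12},\qquad 1-F(s-\mu)\ge F(v-\mu)-F(s-\mu)\ge\frac{B_1k}2 .
\]
Thus $(v-s)/p(s-\mu)\le18/B_1$ on this segment. Let $G(s)=(v-s)f(s-\mu)$. Lemma~\ref{lem:facts}(b) shows that $|\Xi(s)-aG(s)|\le Ca^2$ and that $G$ is $C$-Lipschitz on the segment. Therefore $|\Xi(b)-\Xi(b^*)|\le C|a||b-b^*|+Ca^2$, and~\eqref{eq:growth} gives~\eqref{eq:osc}.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:fore}]
Let $\tilde\nu_t$ be the integral in the definition of $P_t(\phi_t)$, before projection onto $K$. Let $\mathcal L_\lambda$ be the law with density $(\lambda/2)^De^{-\lambda\|\theta\|_1}$.

\emph{Step 1: square loss.} The map $r\mapsto e^{-\eta r^2}$ is concave on $[-2Y,2Y]$, and projecting a prediction onto $[-Y,Y]$ cannot move it away from $y_t$. Hence
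\[
\int e^{-\eta(y_t-\theta\cdot\phi_t)^2}w_t(\theta)\,d\theta\le e^{-\eta(y_t-\tilde\nu_t)^2}.
\]
Multiply over $t$, so that the left sides telescope. By Jensen's inequality, for any law $Q$,
\[
\eta\sum_t(y_t-\tilde\nu_t)^2\le-\log\E_{\theta\sim\mathcal L_\lambda}e^{-\eta\sum_t(y_t-\theta\cdot\phi_t)^2}
\le\eta\,\E_{\theta\sim Q}\sum_t(y_t-\theta\cdot\phi_t)^2+\KL(Q\|\mathcal L_\lambda).
\]
Let $\gamma=\sqrt{T/\lambda}\ge\lambda$, and let $Q$ be the law of $\theta_0+\xi$ with $\xi\sim\mathcal L_\gamma$. The coordinates of $\xi$ are independent and centered, with variance $2/\gamma^2$. So $\E_Q(y_t-\theta\cdot\phi_t)^2\le(y_t-\nu_t)^2+4/\gamma^2$. Moreover,
\[
\KL(Q\|\mathcal L_\lambda)=D\log\frac\gamma\lambda+\E\big[\lambda\|\theta_0+\xi\|_1-\gamma\|\xi\|_1\big]\le D\log\frac\gamma\lambda+\lambda A .
\]
We have $T/\gamma^2=\lambda\le\Psi/\log2$ and $D\log(\gamma/\lambda)=\frac32D\log(T^{1/3}/\lambda)\le3\Psi$. So on every sample path,
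\begin{equation}\label{eq:sq}
\sum_t(y_t-\tilde\nu_t)^2-\sum_t(y_t-\nu_t)^2\le C_1\Psi,\qquad C_1=C_1(A,\kappa).
\end{equation}

\emph{Step 2: prediction error.} Let $\tilde e_t=\tilde\nu_t-\nu_t$ and $X_t=y_t-\E_ty_t$. Since $\nu_t\in K$, we have $|e_t|\le|\tilde e_t|$ and $e_t\tilde e_t\ge0$. Also $\E_ty_t-\nu_t=(1-\kappa_t/\kappa)e_t$, so $\tilde e_t(\E_ty_t-\nu_t)\le0$. Therefore
\[
(y_t-\tilde\nu_t)^2-(y_t-\nu_t)^2=\tilde e_t^2-2\tilde e_t(y_t-\nu_t)\ge\tilde e_t^2-2\tilde e_tX_t .
\]
With~\eqref{eq:sq}, this gives $\sum_t(4\tilde e_tX_t-\tilde e_t^2)\ge\sum_t\tilde e_t^2-2C_1\Psi$. By Hoeffding's lemma, $\E_t\exp(4\eta\tilde e_tX_t)\le\exp(8\eta^2Y^2\tilde e_t^2)=\exp(\eta\tilde e_t^2)$. Hence $\E\exp(\eta\sum_t(4\tilde e_tX_t-\tilde e_t^2))\le1$, and so
\[
\E\exp\Big(\eta\sum_te_t^2\Big)\le\exp(2\eta C_1\Psi).
\]
The two claims follow from Jensen's and Markov's inequalities.
\end{proof}

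\section{Omitted Proofs from Section~\ref{sec:binary}}\label{app:binary}

\begin{proof}[Proof of Theorem~\ref{thm:scale}]
Write $\ell_t=\rho_0(\bar b_t-\mu_t)$, $\bar e_t=\hat\ell_t-\ell_t$ and $r_t=\hat\rho_t-\rho_0$. These are all determined before the coin of round $t$ is tossed.

\emph{Step 1: the forecaster.} Take $\theta_0=\rho_0(-\alpha_0,1)$, so that $\|\theta_0\|_1\le A$. Since $0\in I$, we have $\ell_t\in\rho_0I\subseteq K$. Also $f_0\ge B_1/\bar\rho\ge\kappa$ on $K$. When the learner bids $\bar b_t$, we have $e_t=\bar e_t$ and $\E_tg_t=F_0(\hat\ell_t)-F_0(\ell_t)$. When she explores, $e_t=g_t=0$. So Lemma~\ref{lem:fore} applies, and $\omega_t\le\frac12$ gives
\begin{equation}\label{eq:ebar}
\E\sum_t\bar e_t^2\le2\,\E\sum_te_t^2\le C\Psi .
\end{equation}

\emph{Step 2: the cost of $\bar b_t$.} Let $\hat\mu=\hat\mu_t(\bar b_t)$. Since $\mu_t=\bar b_t-\ell_t/\rho_0\in[-W,W]$, we have $|\hat\mu-\mu_t|\le C(|\bar e_t|+|r_t|)$. By the fixed point property, $\bar b_t\in[0,v_t]$ maximizes
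\[
(v_t-b)F_0(\hat\rho_t(b-\hat\mu))=(v_t-b)F(b-\mu_t+a(b)),\qquad a(b)=\frac{r_t}{\rho_0}(b-\hat\mu)+\mu_t-\hat\mu .
\]
Put $a=a(b_t^*)$, so that $|a|\le C(|\bar e_t|+|r_t|)$. As $F$ is $B$-Lipschitz, $u_t^a(b_t^*)\le u_t^a(\bar b_t)+C|r_t||\bar b_t-b_t^*|$. Lemma~\ref{lem:stab} and~\eqref{eq:growth} give $\frac12\Delta_t(\bar b_t)\le Ca^2+C|r_t|\sqrt{\Delta_t(\bar b_t)}$. Hence
\begin{equation}\label{eq:greedy}
\Delta_t(\bar b_t)\le C(\bar e_t^2+r_t^2).
\end{equation}

\emph{Step 3: the scale.} Consider an exploratory round, and let $\ell'=\rho_0(b_t-\mu_t)$. Then
\[
\E_tG_t=s_t\big(F_0(\ell'+r_ts_t+\bar e_t)-F_0(\ell')\big).
\]
The interval of radius $\frac14$ around $b_t-\mu_t$ lies in $I$. So for $|x|\le B$,
\[
x\big(F_0(\ell'+x)-F_0(\ell')\big)\ge B_1|x|\min\{|x|/\rho_0,\tfrac14\}\ge\frac{B_1x^2}{4B}.
\]
Take $x=r_ts_t$, and use $\frac14\le|s_t|\le1$ and $f_0\le B/B_1$. This gives
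\[
r_t\E_tG_t\ge2c_0r_t^2-C|r_t\bar e_t|\ge c_0r_t^2-C\bar e_t^2 .
\]
Let $V_t=\E r_t^2$. Since $\rho_0\in\mathcal R$ and $|G_t|\le1$,
\[
V_{t+1}\le V_t-2\zeta_t\omega_t\,(c_0V_t-C\E\bar e_t^2)+\zeta_t^2\omega_t .
\]
Multiplying by $t+1$ and rearranging gives $V_t\le tV_t-(t+1)V_{t+1}+C\E\bar e_t^2+C/\sqrt t$. Summing and using~\eqref{eq:ebar}, we get $\sum_tV_t\le C\sqrt T$.

Exploration costs at most $\sum_t\omega_t\le\sqrt T$ in expectation. By~\eqref{eq:ebar} and~\eqref{eq:greedy}, the other rounds cost at most $C\sqrt T$.
\end{proof}

\section{Omitted Proofs from Section~\ref{sec:full}}

\subsection{Proof of Theorem~\ref{thm:full}}\label{app:full}

Let $\eps=B_1/24$. For $t\ge2$, define
\begin{align*}
M_t(y)&=\frac1{n_t}\sum_{s\in S_t}\big(\1\{z_s\le y+e_s\}-F(y+e_s)\big),\\
Z_t(y)&=M_t(y)^2+\sup_{r\in\R}\big(|M_t(y+r)-M_t(y)|-\eps r^2\big).
\end{align*}
The supremum is nonnegative, as $r=0$ shows. We first bound the regret of one round on every sample path.

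\begin{lemma}\label{lem:round}
For $t\ge2$, we have $\Delta_t(b_t)\le C\big(e_t^2+\frac1{n_t}\sum_{s\in S_t}e_s^2+Z_t(b_t^*-\mu_t)\big)$.
\end{lemma}

\begin{proof}
Since $m_s-\hat\nu_s+\hat\nu_t=\mu_t+z_s-e_s+e_t$, the objective in~\eqref{eq:erm} equals
\[
\hat u_t(b)=\frac1{n_t}\sum_{s\in S_t}u_t^{e_s-e_t}(b)+(v_t-b)M_t(b-\mu_t-e_t).
\]
Put $y=b_t^*-\mu_t$ and $r=b_t-b_t^*$. Apply Lemma~\ref{lem:stab} to each summand. As $\hat u_t(b_t)\ge\hat u_t(b_t^*)$, we get
\begin{align*}
\tfrac12\Delta_t(b_t)-\frac C{n_t}\sum_{s\in S_t}(e_s-e_t)^2
&\le(v_t-b_t)M_t(y+r-e_t)-(v_t-b_t^*)M_t(y-e_t)\\
&\le|M_t(y+r-e_t)-M_t(y)|+|M_t(y-e_t)-M_t(y)|+|rM_t(y)|\\
&\le CZ_t(y)+\eps(r-e_t)^2+\eps e_t^2+\eps r^2\\
&\le CZ_t(y)+3\eps e_t^2+3\eps r^2 .
\end{align*}
By~\eqref{eq:growth}, $3\eps r^2\le\frac14\Delta_t(b_t)$. Move this term to the left side.
\end{proof}

\begin{lemma}\label{lem:local}
(a) For each deterministic $y$, we have $\E Z_t(y)\le Cn_t^{-2/3}$.

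(b) Let $L=\log(T/\delta)$. With probability at least $1-\delta/2$, we have $Z_t(y)\le C(L/n_t)^{2/3}$ for all $2\le t\le T$ and all $y\in I$.
\end{lemma}

\begin{proof}
Write $M=M_t$ and $n=n_t$. Each $e_s$ is $\mathcal H_s$-measurable. So for deterministic $y,y'$, the quantity $n(M(y')-M(y))$ is a sum of $n$ martingale differences. They are bounded by $1$ and have conditional variances at most $B|y'-y|$. Monotonicity of the indicators also gives
\begin{equation}\label{eq:bracket}
M(y_-)-B(y_+-y_-)\le M(y')\le M(y_+)+B(y_+-y_-)\qquad\text{for }y_-\le y'\le y_+ .
\end{equation}

(a) By Rosenthal's inequality, $\|M(y')-M(y'')\|_{L^4}\le C\sqrt{|y'-y''|/n}$ whenever $|y'-y''|\ge1/n$. Fix $r\ge1/n$, and let $k_0$ be the largest integer with $2^{-k_0}r\ge1/n$. For $0\le k\le k_0$, divide $[y,y+r]$ into $2^k$ equal cells. The largest absolute increment of $M$ across a cell of level $k$ has $L^4$ norm at most
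\[
C\,2^{k/4}\sqrt{2^{-k}r/n}=C\,2^{-k/4}\sqrt{r/n}.
\]
Every endpoint at level $k_0$ is reached from $y$ by crossing at most one cell of each level. By~\eqref{eq:bracket}, points between endpoints add at most $2B/n\le2B\sqrt{r/n}$. Sum over $k$, and treat $[y-r,y]$ in the same way. This shows that $V(r)=\sup_{|r'|\le r}|M(y+r')-M(y)|$ satisfies $\E V(r)^2\le Cr/n$.

Now let $r_j=2^jn^{-1/3}$. Since $(V-a)_+\le V^2/a$ for $a>0$,
\[
Z_t(y)\le M(y)^2+V(r_0)+\sum_{j\ge1}\frac{V(r_j)^2}{\eps r_{j-1}^2}.
\]
Taking expectations gives $\E Z_t(y)\le1/n+Cn^{-2/3}+C\sum_{j\ge1}1/(nr_j)\le Cn^{-2/3}$.

(b) Since $|M|\le1$, we have $Z_t\le3$, so we may assume $L\le n$. For the same reason, only $|r|\le\sqrt{2/\eps}$ matters in the supremum. Cover the $\sqrt{2/\eps}$-neighborhood of $I$ by a grid of mesh $1/T$, which has at most $CT$ points. Apply Freedman's inequality for every $t$, every grid point and every pair of grid points, and then use~\eqref{eq:bracket}. With probability at least $1-\delta/2$,
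\[
|M(y)|\le C\sqrt{L/n},\qquad |M(y+r)-M(y)|\le C\big(\sqrt{|r|L/n}+L/n\big)
\]
for all relevant $t$, $y$ and $r$. Finally, $\sup_r(C\sqrt{|r|L/n}-\eps r^2)\le C(L/n)^{2/3}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:full}]
We have $s\in S_t$ exactly when $s<t\le2s$, and then $n_t\ge s/2$. So $\sum_{t:\,s\in S_t}1/n_t\le2$. Summing Lemma~\ref{lem:round} over $t$ gives
\[
\sum_t\Delta_t(b_t)\le1+C\sum_te_t^2+C\sum_{t\ge2}Z_t(b_t^*-\mu_t).
\]
If the sequence $(x_t,v_t)$ is oblivious, condition on it. Then $b_t^*-\mu_t$ is deterministic, and Lemmas~\ref{lem:fore} and~\ref{lem:local}(a) give $R(T)\le C(\Psi+T^{1/3})\le CT^{1/3}$.

If it is adaptive, use $b_t^*-\mu_t\in I$. With probability at least $1-\delta$, Lemmas~\ref{lem:fore} and~\ref{lem:local}(b) bound the sum by $C(\Psi+L+T^{1/3}L^{2/3})$. This is at most $CT^{1/3}L^{2/3}$ when $L\le T$. When $L>T$, the trivial bound $T$ suffices.
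\end{proof}

\subsection{Proof of Theorem~\ref{thm:onesided}}\label{app:onesided}

\begin{proof}
\emph{Step 1: extending $H$.} On $(-\infty,q]$, define $H^\circ=F/\max\{B_1,f\}$. It agrees with $H$ on $I\cap(-\infty,q]$. It vanishes where $F=0$ and equals $\min\{F/B_1,F/f\}$ elsewhere, so it is continuous and nondecreasing. Where $F>0$ on this half-line, $F/p\le1/\beta$. Lemma~\ref{lem:facts}(b) then gives $|(H^\circ)'|\le B/B_1+F|f'|/B_1^2\le C$ almost everywhere. Thus $H^\circ$ is $C$-Lipschitz.

Recall that $b_t^*\le\bar b$ and $\bar b-\mu_t\le q$. So the equation $b+H^\circ(b-\mu_t)=v_t$ has a unique solution $b_t^\circ\le\bar b$. By~\eqref{eq:deriv}, $b_t^*=\max\{0,b_t^\circ\}$ and
\begin{equation}\label{eq:slope}
|u_t'(b)|\le C|b-b_t^\circ|\qquad\text{for }b\in[0,\bar b].
\end{equation}

\emph{Step 2: confidence bounds.} By Lemma~\ref{lem:fore}, $\sum_se_s^2\le C\Lambda$ with probability at least $1-1/T$. Fix $\tau\in\mathcal G$ and $n\le T$, and put $y=q+\tau$ and $h=\sqrt{\Lambda/n}$. Note that $nh^2\ge\log T$ and $nh^3\ge\log T$.

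The event that $s$ is one of the first $n$ rounds with $b_s-\hat\nu_s\le\tau$ belongs to $\mathcal H_s$. Also, $m_s-\hat\nu_s\le\tau$ is equivalent to $z_s\le y+e_s$. Apply Freedman's inequality to the two sums defining $\hat F$ and $\hat f$ over these rounds, with $V=n$ and $V=Bnh$ respectively. Take a union bound over $(\tau,n)$. With probability at least $1-1/T$, for all $t$ and $\tau$ with $n=|S_t(\tau)|\ge1$,
\[
\Big|\hat F-\frac1n\sum_{s\in S_t(\tau)}F(y+e_s)\Big|\le Ch,\qquad
\Big|\hat f-\frac1{nh}\sum_{s\in S_t(\tau)}\big(F(y+e_s+h)-F(y+e_s)\big)\Big|\le Ch .
\]
We work on the intersection of these two events. Its complement contributes at most $2$ to $R(T)$.

Since $\frac1n\sum_se_s^2\le Ch^2$, we get $|\hat F-F(y)|\le Ch$. If $F(y)>0$, Lemma~\ref{lem:facts}(b) with $a=e_s+h$ and $a=e_s$ gives $|\hat f-f(y)|\le Ch/p(y)$. So $F(y)|\hat f-f(y)|\le Ch$ in every case. Consequently,
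\begin{equation}\label{eq:conf}
\Big|\frac{\hat F}{\max\{B_1,\hat f\}}-H^\circ(y)\Big|\le\frac{|\hat F-F(y)|}{B_1}+\frac{F(y)|\hat f-f(y)|}{B_1^2}\le C_0h .
\end{equation}
This argument is valid for any bids in $[0,\bar b]$, so $C_0$ can be fixed in advance. We conclude that $H^\circ(q+\tau)\le\overline H_t(\tau)\le H^\circ(q+\tau)+2C_0h$.

\emph{Step 3: overbidding.} Since $H^\circ$ is nondecreasing, $\min\{\nu_t+\tau,\,v_t-H^\circ(q+\tau)\}\le b_t^\circ$ for every $\tau\le0$. Hence $\tilde b_t\le b_t^\circ+|e_t|$. If $b_t>b_t^*$, then $[b_t^*,b_t]\subseteq[b_t^\circ,b_t^\circ+|e_t|]$, and~\eqref{eq:slope} gives $\Delta_t(b_t)\le Ce_t^2$. In every round we have $b_t\le b_t^*+|e_t|$. Writing $\tau_t^*=b_t^*-\nu_t\in[-A,0]$, we obtain
\begin{equation}\label{eq:low}
b_t-\hat\nu_t\le\min\{0,\ \tau_t^*+2|e_t|\}.
\end{equation}

\emph{Step 4: underbidding.} Let $N_t$ be the number of rounds $s<t$ with $\tau_s^*\le\tau_t^*$. Suppose that $b_t<b_t^*$ and $N_t\ge1$. Then $b_t^*=b_t^\circ$. By Markov's inequality, at least half of these $N_t$ rounds have $2|e_s|\le r$, where $r=C\sqrt{\Lambda/N_t}\ge1/T$. Let $\tau$ be the least point of $\mathcal G$ that is at least $\min\{0,\tau_t^*+r\}$. Then $\tau_t^*\le\tau\le\tau_t^*+2r$, and~\eqref{eq:low} gives $|S_t(\tau)|\ge N_t/2$. By Steps 1 and 2,
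\[
\hat\nu_t+\tau\ge b_t^*-|e_t|,\qquad v_t-\overline H_t(\tau)\ge v_t-H^\circ(q+\tau_t^*)-Cr=b_t^*-Cr .
\]
So $b_t\ge b_t^*-|e_t|-Cr$, and~\eqref{eq:slope} gives $\Delta_t(b_t)\le C(e_t^2+\Lambda/N_t)$.

\emph{Step 5: summation.} Since $\Delta_t\le1$, every round satisfies $\Delta_t(b_t)\le C(e_t^2+\Lambda/(N_t+1))$. The variables $\tau_t^*$ are i.i.d., because each is a fixed function of $(x_t,v_t)$. With ties broken at random, the rank of $\tau_t^*$ among the first $t$ of them is uniform on $\{1,\dots,t\}$. This rank is at most $N_t+1$. Therefore $\E[1/(N_t+1)]\le(1+\log t)/t$, and $R(T)\le C\Lambda\log^2T=CT^{1/3}\log^3T$.
\end{proof}

\section{Omitted Proofs from Section~\ref{sec:lower}}\label{app:lower}

All densities below are bounded from below on $I$ by a positive constant depending only on $W$. We take this constant as $B_1$.

\begin{proof}[Proof of Theorem~\ref{thm:lower}(i)]
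We use coordinate contexts and the van Trees inequality, as is done for online regression in~\cite{GGHS}. Let $z_t\sim\mathcal N(0,1/16)$, $v_t=1$ and $k=\min\{d,\lfloor T^{1/3}\rfloor\}$. Draw $x_t$ uniformly from the first $k$ coordinate vectors. Draw the first $k$ coordinates of $\alpha_0$ independently from the density proportional to $\sin^2(\pi ka/W)$ on $[0,W/k]$, and set the others to zero. Then $\|\alpha_0\|_1\le W$, and this prior has Fisher information $J=4\pi^2k^2/W^2$.

For $a\in[0,W]$ we have $H(-a)\le H(0)=\frac14\sqrt{\pi/2}<1$. So $\psi(a)=\pi_F^*(1,a)$ solves $\psi+H(\psi-a)=1$, and $\psi'=H'/(1+H')$, evaluated at $\psi-a\in I$. For a Gaussian, $H'$ is continuous and strictly positive. Hence $\psi'\ge c$.

Condition on the contexts, on the learner's randomization, and on all coordinates of $\alpha_0$ except the one selected by $x_t$. Let $N$ be the number of earlier rounds with context $x_t$, so that $\E N=(t-1)/k$. The van Trees inequality, followed by Jensen's inequality, gives
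\[
\E(b_t-b_t^*)^2\ge\E\frac{c}{16N+J}\ge\frac{ck}{t-1+k^3}.
\]
By~\eqref{eq:growth}, the regret averaged over the prior is at least $ck\log(1+T/k^3)$. If $k=d$, then $T/d^3\ge T^{1/3}/d$, so this is at least $c\Psi$. Otherwise $T^{1/3}/2\le k\le T^{1/3}$, and it is at least $cT^{1/3}\ge c\Psi$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}(ii) and (iii)]
Fix any $\alpha_0$ and any context distribution for which $\mu_t\in[0,\frac12]$, and reveal both to the learner. In each part we will choose $h\in(0,1]$ and two smooth, symmetric, log-concave densities $f_1,f_2$ with bounded derivatives, such that
\begin{equation}\label{eq:pair}
w:=\frac1{2f_1(0)}\le\frac12,\qquad f_2(0)\ge(1+h)f_1(0).
\end{equation}
Set $v_t=\mu_t+w$. In terms of $y=b-\mu_t$, the utility under $f_i$ is $U_i(y)=(w-y)F_i(y)$. Since $F_i(0)=\frac12$, we have $U_1'(0)=0$ and $U_2'(0)\ge h/2$. Also $|U_2''|\le C$ on $[0,w]$. So the optimum is $0$ under $f_1$, and is some $y^*\ge ch$ under $f_2$.

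Let $\PP_i$ be the law of the whole interaction under $f_i$, and let $R_i$ be the regret. Apply~\eqref{eq:growth} and the Bretagnolle--Huber inequality to the events $\{b_t-\mu_t\ge y^*/2\}$. This gives
\begin{equation}\label{eq:two}
R_1+R_2\ge cTh^2\exp(-\KL(\PP_1\|\PP_2)).
\end{equation}

\emph{Part (ii).} Let $h=T^{-1/4}$. Let $f_1,f_2$ be centered Gaussian densities with standard deviations $1/4$ and $1/(4+4h)$. They satisfy~\eqref{eq:pair}. For $y\in I$, the winning probabilities $F_1(y)$ and $F_2(y)$ lie in $[c,1-c]$ and differ by at most $Ch|y|$. The chain rule and~\eqref{eq:growth} give
\[
\KL(\PP_1\|\PP_2)\le Ch^2\,\E_{\PP_1}\sum_t(b_t-\mu_t)^2\le Ch^2R_1 .
\]
Either $R_1\ge\sqrt T$, or this divergence is at most $C$. In the second case~\eqref{eq:two} gives $R_1+R_2\ge c\sqrt T$.

\emph{Part (iii).} Let $h=T^{-1/3}\le1/16$. Take two smoothings of a Laplace density,
\[
f_1(z)\propto e^{-4\sqrt{z^2+4h^2}},\qquad f_2(z)\propto e^{-4\sqrt{z^2+h^2}} .
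\]
They are smooth, symmetric and log-concave, and $|f_i'|\le4f_i$. Both normalizing integrals lie in $[e^{-8h}/2,1/2]$. In particular $1\le f_1(0)\le2$, so $w\le\frac12$.

Write $f_2=f_1e^g/\E_{f_1}e^g$, where $g(z)=4(\sqrt{z^2+4h^2}-\sqrt{z^2+h^2})$. Then
\[
g(0)=4h,\qquad 0\le g(z)\le\frac{6h^2}{\sqrt{z^2+h^2}}\le1,\qquad \E_{f_1}g^2\le72\pi h^3 .
\]
Since $\log\E_{f_1}e^g\le\E_{f_1}g+\E_{f_1}g^2$, we obtain
\[
\KL(f_1\|f_2)=\log\E_{f_1}e^g-\E_{f_1}g\le72\pi h^3,\qquad \log\frac{f_2(0)}{f_1(0)}\ge4h-Ch^{3/2}\ge h
\]
for $T\ge T_0$. So~\eqref{eq:pair} holds and $\KL(\PP_1\|\PP_2)\le72\pi$. Now~\eqref{eq:two} gives $R_1+R_2\ge cT^{1/3}$.
\end{proof}

\end{document}
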